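# UNDERREACTION WITHOUT A GRAIN OF TRUTH: LEARNING ON AVERAGE WHERE BAYES' RULE FAILS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Epstein, Noor and Sandroni [9, 10] (henceforth ENS) study an agent who moves only part of the way from her current beliefs to their Bayesian update. This paper asks: *Does she learn less than a Bayesian, or more?*

ENS prove that she learns the truth when there are finitely many parameters and the true one has positive prior probability. A Bayesian does the same. Without such a grain of truth, however, Bayesian learning is fragile. With i.i.d. data on a countable set, it succeeds at almost every parameter under the prior (Doob [8]) and at every parameter in the Kullback–Leibler support of the prior (Schwartz [19]). But Freedman [12, 13] showed that it can fail even if every neighborhood of the truth has positive prior probability. With infinitely many signals, failure is topologically generic. Feldman [11] carried this conclusion over to Bayesian decision makers.

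We show that any persistent amount of underreaction removes this failure at all but a vanishing fraction of dates. Throughout, the weight on current beliefs lies in $[0,1]$ and is determined before the signal is seen. The main theorem concerns i.i.d. data on a countable set. If the weights are bounded away from 0 and 1 then, for every prior, forecasts converge almost surely to the truth outside a set of dates of density zero *if and only if the truth is in the support of the prior*. We call this learning on average. An underreacting agent with a full-support prior therefore learns every distribution on average. A Bayesian with the same prior never learns more. With infinitely many signals and a generic prior, the Bayesian learns only a meager set of distributions, even on average.

The bias may be arbitrarily small, but it must not fade. If the weights tend to 0, however slowly, generic failure returns. If they are positive and tend to 1, and the total weight given to the data is infinite, the agent learns exactly the closed convex hull of the support, with dates weighted by her response to the data.

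Two further theorems allow arbitrarily dependent data with densities on any signal space. For weights bounded away from 0, cumulative forecast error is bounded in terms of the Hellinger distance between the truth and the agent's models, with no condition on likelihood ratios. For weights bounded away from 1, and at almost every parameter under the prior, she learns on average whenever a Bayesian does. Finally, for countable i.i.d. models and weights bounded away from 1, there are no exceptional dates under the conditions of Doob, of Schwartz, or of Blackwell and Dubins [6] and Kalai and Lehrer [14]. An example shows that exceptional dates cannot be ruled out in general.

Other advantages of this updating rule are known. Orseau, Lattimore and Legg [18] bound its logarithmic loss relative to mixtures of finitely many experts. Massari [17] shows that markets can reward it under misspecification. Bervoets, Faure and Renou [5] show, with finitely many signals and parameters and weights tending to 1, that forecasts converge to the best mixture of the models. With such weights the rule is the predictive recursion of statistics, whose consistency has been proved under integrability conditions [7, 20]. These analyses rest on logarithmic loss or Kullback–Leibler divergence. In Freedman's problem the models close to the truth may all be infinitely far from it in that divergence.

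Statisticians have also designed substitutes for the posterior that need prior mass only on Hellinger neighborhoods (Baraud and Birgé [3], Baraud [1], Khribch and Alquier [15]). These are built from pairwise tests on a whole sample of independent observations, and their guarantees hold at each sample size. Our guarantee is cumulative, but it allows dependence and holds for a one-step rule that was proposed as a description of a bias.

Section 2 states the results and Section 3 proves them.

## 2. LEARNING WITHOUT A GRAIN OF TRUTH

Signals $s_1,s_2,\ldots$ take values in a measurable space $S$, and $\mathcal S_t$ is generated by the history $s_1^t$. Distributions on $S$ are described by densities with respect to a fixed $\sigma$-finite measure, which is counting measure if $S$ is countable. For densities $p$ and $q$, let $\|p-q\|=\int|p-q|$ and $H(p,q)=\int(\sqrt p-\sqrt q)^2$. Then

$$\tfrac14\|p-q\|^2\le H(p,q)\le\|p-q\|. \tag{2.1}$$

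Each $\theta$ in a measurable space $\Theta$ specifies a density $\ell_t(\cdot\mid\theta)$ for $s_{t+1}$ given $s_1^t$, jointly measurable in all arguments. It thereby specifies a law $P_\theta$ on paths. The true law $P^*$ has conditional densities $\ell_t^*$ and need not be one of the $P_\theta$.

The agent starts from a prior $\mu_0$. Her forecasts and beliefs follow the prior-bias rule of ENS:

$$m_t(\cdot)=\int_\Theta\ell_t(\cdot\mid\theta)\,d\mu_t,\qquad \mu_{t+1}=(1-\gamma_{t+1})\,BU(\mu_t;s_{t+1})+\gamma_{t+1}\mu_t. \tag{2.2}$$

Here $BU$ is the Bayesian update, taken to be $\mu_t$ if $m_t(s_{t+1})$ is $0$ or $\infty$. We always assume that $\gamma_{t+1}$ is an $\mathcal S_t$-measurable function with values in $[0,1]$. ENS show that learning can fail with two parameters if the weights are negative or depend on the current signal. Write $\eta_t=1-\gamma_t$. Say that underreaction is *persistent* if there are constants such that

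$$0<\underline\gamma\le\gamma_t\le\bar\gamma<1\quad\text{for all }t. \tag{2.3}$$

As in ENS, forecasts are *eventually correct* on a path if $\|m_t-\ell_t^*\|\to0$. Say that they are *correct on average* on a path if

$$\frac{\sum_{t<T}\eta_{t+1}\|m_t-\ell_t^*\|}{\sum_{t<T}\eta_{t+1}}\longrightarrow0\quad\text{as }T\to\infty. \tag{2.4}$$

When $\limsup\gamma_t<1$, the factors $\eta_{t+1}$ can be dropped. Then (2.4) says that $\|m_t-\ell_t^*\|\to0$ along a set of dates of density one, which is the almost weak merging of Lehrer and Smorodinsky [16]. This suffices for long-run average payoffs: with payoffs in $[0,1]$, a best reply to $m_t$ loses at most $\|m_t-\ell_t^*\|$ in expectation.

### 2.1. Prior-Bias with I.I.D. Data

Let $S$ be countable, and let $\Theta$ be the set $\Delta$ of all distributions on $S$, with the metric $\|\cdot\|$ and $\ell_t(\cdot\mid\theta)=\theta$. A smaller model corresponds to a prior concentrated on a subset of $\Delta$. The support $\operatorname{supp}\mu_0$ consists of the points all of whose neighborhoods have positive prior probability. Define the set of distributions that the agent learns by

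$$\Lambda(\mu_0)=\{\theta^*\in\Delta:\ \text{forecasts are correct on average }P_{\theta^*}\text{-a.s.}\}.$$

Give the set of priors the topology of weak convergence. A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. The functions $\gamma_t$ are held fixed as the prior varies.

**Theorem 2.1.** *Let $S$ be countable and let the data be i.i.d.*

*(a) Suppose that underreaction is persistent. Then, for every prior,*

$$\Lambda(\mu_0)=\operatorname{supp}\mu_0 .$$

*Moreover, $\frac1T\sum_{t<T}\int\|\theta-\theta^*\|\,d\mu_t\to0$ $P_{\theta^*}$-a.s. for every $\theta^*\in\operatorname{supp}\mu_0$. The inclusion $\Lambda(\mu_0)\subset\operatorname{supp}\mu_0$ requires only $\gamma_t\le\bar\gamma<1$.*

*(b) Suppose that on every path $\gamma_t>0$, $\gamma_t\to1$ and $\sum_t\eta_t=\infty$. Then, for every prior, $\Lambda(\mu_0)$ is the closed convex hull of $\operatorname{supp}\mu_0$.*

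*(c) Suppose that $S$ is infinite and that $\gamma_t\to0$ on every path. Then, for a residual set of priors, $\operatorname{supp}\mu_0=\Delta$ and $\Lambda(\mu_0)$ is meager. In fact, for each such prior and a residual set of $\theta^*$, $P_{\theta^*}$-a.s.,*

$$\limsup_{T\to\infty}\tfrac1T\,\#\{t<T:m_t\in U\}=1\quad\text{for every nonempty open }U\subset\Delta. \tag{2.5}$$

Bayes' Rule is the case $\gamma_t\equiv0$. By (a), a persistent underreactor learns everything that a Bayesian with the same prior learns. By (a) and (c), with infinitely many signals and a generic prior, the set of distributions learned jumps from a meager set to all of $\Delta$ as soon as a constant weight becomes positive. Part (c) adapts Freedman's argument [13]. It shows that the improvement comes from the bias and not from the weaker notion of learning.

The reason for (a) is as follows. Under Bayes' Rule, one observation can destroy a model that is nearly right. Under (2.2), every set of models keeps at least the fraction $\underline\gamma$ of its probability in each period. Models within $\varepsilon$ of the truth are badly surprised in a fraction of periods of order $\varepsilon$, so surprises reduce their log-probability at a rate of order $\varepsilon\log(1/\underline\gamma)$. Meanwhile they gain at a rate proportional to the agent's own squared forecast error. Their probability cannot exceed one, so her average error must be small.

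### 2.2. Prior-Bias with Arbitrary Data

Return to general $S$, $\Theta$, $(\ell_t)$ and $P^*$. Measure the cumulative errors of the agent and of model $\theta$ along the realized path by

$$A_T=\sum_{t<T}\eta_{t+1}H(\ell_t^*,m_t),\qquad D_T(\theta)=\sum_{t<T}\eta_{t+1}H\big(\ell_t^*,\ell_t(\cdot\mid\theta)\big).$$

**Theorem 2.2.** *(a) Suppose that $\gamma_t\ge\underline\gamma$, where $0<\underline\gamma\le\frac12$, and let $K=1+\log(1/\underline\gamma)$. For every $\delta\in(0,1)$, with $P^*$-probability at least $1-\delta$, simultaneously for all $T$ and all $r\ge0$,*

$$A_T\le K\left[32\,r+6\log\frac1{\mu_0\{\theta:D_T(\theta)\le r\}}+4\log\frac1\delta\right]. \tag{2.6}$$

*(b) Suppose that underreaction is persistent. Then forecasts are correct on average on $P^*$-almost every path along which*

$$\mu_0\Big\{\theta:\ \limsup_{T\to\infty}\tfrac1T\sum_{t<T}\|\ell_t^*-\ell_t(\cdot\mid\theta)\|<\varepsilon\Big\}>0\quad\text{for all }\varepsilon>0 .$$

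*(c) For a constant weight $\gamma\le e^{-4}$, the coefficient $32K$ of $r$ in (2.6) cannot be replaced by a number smaller than $\frac1{32}\log(1/\gamma)$.*

By (b), a persistent underreactor who faces i.i.d. data on any signal space learns on average every density in the $\|\cdot\|$-support of her prior.

Part (b) separates her from a Bayesian even with two signals and two parameters. Let signals be independent with $P^*(s_t=1)=1/(t+1)$. Let the prior give probability $\frac12$ to the model "always 0" and $\frac12$ to a fair coin. The first model is correct in the limit, so her forecasts are correct on average. The Bayesian discards that model at the first 1 and forecasts $\frac12$ forever.

The next result assumes no approximation property of the prior. Let $b_t$ denote the forecast of a Bayesian with prior $\mu_0$.

**Theorem 2.3.** *Suppose that $\gamma_t\le\bar\gamma<1$. For $\mu_0$-almost every $\theta$, the following holds almost surely when $P^*=P_\theta$: if the forecasts $(b_t)$ are correct on average, then so are the forecasts $(m_t)$.*

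### 2.3. Learning without Exceptional Dates

Consider again the i.i.d. models of Section 2.1. Let $P^B=\int P_\theta\,d\mu_0$. Say that $\theta^*$ is in the *Kullback–Leibler support* of $\mu_0$ if, for every $\varepsilon>0$,

$$\mu_0\Big\{\theta:\sum_s\theta^*(s)\log\frac{\theta^*(s)}{\theta(s)}<\varepsilon\Big\}>0 .$$

**Theorem 2.4.** *Let $S$ be countable, let the models be i.i.d., and suppose that $\gamma_t\le\bar\gamma<1$.*

*(a) For $\mu_0$-almost every $\theta^*$, and also for every $\theta^*$ in the Kullback–Leibler support of $\mu_0$, $\int\|\theta-\theta^*\|\,d\mu_t\to0$ $P_{\theta^*}$-a.s. In particular, forecasts are eventually correct.*

*(b) If $P^*$, not necessarily i.i.d., is absolutely continuous with respect to $P^B$, then forecasts are eventually correct $P^*$-a.s.*

*(c) Suppose that underreaction is persistent and that $\theta^*(s)>0$ for infinitely many $s$. Then there is a full-support prior for which, $P_{\theta^*}$-a.s., forecasts are correct on average but not eventually correct.*

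Thus the classical guarantees for Bayesian forecasts survive underreaction. Part (c) shows that "on average" cannot be removed from Theorem 2.1(a). A rare signal can still mislead the agent, although she recovers.

## 3. PROOFS

Read a ratio with denominator $m_t(s)$ as $1$ when $m_t(s)$ is $0$ or $\infty$. By (2.2), $\mu_T$ has the density

$$f_T(\theta)=\prod_{t<T}\Big(\gamma_{t+1}+\eta_{t+1}\frac{\ell_t(s_{t+1}\mid\theta)}{m_t(s_{t+1})}\Big) \tag{3.1}$$

with respect to $\mu_0$. Write $\underline\eta=1-\bar\gamma$.

Two standard facts are used repeatedly. A nonnegative supermartingale that starts at 1 ever exceeds $1/\delta$ with probability at most $\delta$, and so is a.s. bounded. If $(X_t)$ is adapted to $(\mathcal F_t)$ and $\sup_tEX_t^2<\infty$, then $\frac1T\sum_{t\le T}(X_t-E[X_t\mid\mathcal F_{t-1}])\to0$ a.s. We call the second fact the LLN.

Theorems 2.1 and 2.2 rest on the following lemma.

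**Lemma 3.1.** *Let $0<\underline\gamma\le\frac12$, $K=1+\log(1/\underline\gamma)$, $\gamma\in[\underline\gamma,1]$ and $\eta=1-\gamma$. Let $p,q,m$ be densities with $q=0$ a.e. on $\{m=0\}$, and set $q/m=1$ on that set. Then*

$$\int p\,\Big(\gamma+\eta\frac qm\Big)^{-1/(2K)}\le1+\frac\eta{4K}\big[32K\,H(p,q)-H(p,m)\big].$$

**Proof.** Let $\kappa=1/K\in(0,1)$ and $g=\kappa/4$. For $z\ge0$ define

$$\psi(z)=\frac{1-z}{g+(1-g)z}.$$

With $\frac12$ in place of $g$, this is a multiple of the test function of Baraud and Birgé [2], and Claim 2 is a variant of their Proposition 3. Claim 1 connects it to the updating rule.

*Claim 1:* $(\gamma+\eta z^2)^{-\kappa/2}\le1+\kappa\eta\,\psi(z)$ for all $z\ge0$.

For $x<1$ let $F(x)=\kappa x/((1-x)^{-\kappa}-1)>0$, with $F(0)=1$. Direct integration gives

$$F(x)+\kappa x=M(x)^{1-\kappa},\qquad M(x)=\Big[\int_0^1(1-ux)^{\kappa-1}du\Big]^{1/(\kappa-1)}.$$

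The function $M$ is a power mean, of negative order, of positive affine functions of $x$. It is concave by the reverse Minkowski inequality. Hence $F$ is concave.

Let $\eta_0=1-\underline\gamma$ and $g_0=F(\eta_0)$. Since $(1-x)^{-\kappa}-1\ge\kappa x$, we have $g_0\le1$. Since $\eta_0\ge\frac12$ and $\underline\gamma^{-\kappa}<e$, we have $g_0\ge\kappa/(2(e-1))\ge g$.

Put $y=1-z\le1$. By concavity, $F(\eta_0y)$ is at least $1-(1-g_0)y$ if $y\in[0,1]$, and at most this number if $y<0$. In both cases

$$(1-\eta_0y)^{-\kappa}-1=\frac{\kappa\eta_0y}{F(\eta_0y)}\le\frac{\kappa\eta_0y}{z+g_0y}\le\frac{\kappa\eta_0y}{z+gy}=\kappa\eta_0\psi(z).$$

The last inequality holds because $y/(z+cy)$ is nonincreasing in $c\in(0,1]$. The function $\eta\mapsto(1-\eta y)^{-\kappa}-1$ is convex and vanishes at $0$, so it is at most $\kappa\eta\psi(z)$ on $[0,\eta_0]$. Finally, $(\gamma+\eta z^2)^{1/2}\ge\gamma+\eta z=1-\eta y$. This proves the claim.

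*Claim 2:* $\int p\,\psi(\sqrt{q/m})\le\frac2gH(p,q)-\frac14H(p,m)$.

Let $u,v,w$ be the square roots of $p,m,q$. Put $a=\|u-v\|_2$, $b=\|u-w\|_2$ and $d=gv+(1-g)w$, and abbreviate $\psi(\sqrt{q/m})$ by $\psi$. Then $\psi d=v-w$ a.e. and $\psi\le1/g$. Since $u^2=(2u-d)d+(u-d)^2$,

$$\int u^2\psi=2\int u(v-w)-\int d(v-w)+\int(u-d)^2\psi .$$

The three terms on the right satisfy

$$2\int u(v-w)=b^2-a^2,$$

$$-\int d(v-w)=(\tfrac12-g)\|v-w\|_2^2\le(\tfrac12-g)(a+b)^2,$$

$$\int(u-d)^2\psi\le\frac{(ga+(1-g)b)^2}g .$$

Adding them gives

$$\int u^2\psi\le-\frac{a^2}2+(3-4g)ab+\frac{b^2}g\le-\frac{a^2}4+\Big[(3-4g)^2+\frac1g\Big]b^2 .$$

The claim follows because $g(3-4g)^2\le1$ on $[0,\frac14]$.

The two claims give the lemma, since $2/g=8K$. ■

We record a consequence. Let $\gamma'_{t+1}=1-\eta'_{t+1}\in[\underline\gamma,1]$ and the densities $q_t$ be $\mathcal S_t$-measurable, with $q_t=0$ where $m_t=0$. Put $X_{t+1}=\gamma'_{t+1}+\eta'_{t+1}q_t(s_{t+1})/m_t(s_{t+1})$. By the lemma and $1+x\le e^x$,

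$$\prod_{t<T}X_{t+1}^{-1/(2K)}\exp\Big(\frac{\eta'_{t+1}}{4K}\big[H(\ell^*_t,m_t)-32K\,H(\ell^*_t,q_t)\big]\Big)$$

is a $P^*$-supermartingale. It is a.s. bounded, so $P^*$-a.s.

$$\sum_{t<T}\eta'_{t+1}H(\ell^*_t,m_t)\le32K\sum_{t<T}\eta'_{t+1}H(\ell^*_t,q_t)+2\sum_{t<T}\log X_{t+1}+O(1). \tag{3.2}$$

**Proof of Theorem 2.1:** *(a)* We may take $\underline\gamma\le\frac12$. Let $\theta^*\in\operatorname{supp}\mu_0$ and let $B$ be the $\varepsilon$-ball around $\theta^*$. Then $\mu_t(B)>0$ for all $t$. Define $q_t=\int_B\theta\,d\mu_t/\mu_t(B)$, so that $H(\theta^*,q_t)\le\|\theta^*-q_t\|\le\varepsilon$.

Apply (3.2) with $\gamma'_t=\gamma_t$. Then $X_{t+1}=\mu_{t+1}(B)/\mu_t(B)$, so $\sum_{t<T}\log X_{t+1}\le-\log\mu_0(B)$. Hence

$$\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_{t+1}H(\theta^*,m_t)}{\sum_{t<T}\eta_{t+1}}\le32K\varepsilon\quad P_{\theta^*}\text{-a.s.}$$

Let $\varepsilon\to0$ along a sequence. By (2.1) and the Cauchy–Schwarz inequality, $\theta^*\in\Lambda(\mu_0)$.

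Conversely, assume only that $\gamma_t\le\bar\gamma$, and let $\theta^*\in\Lambda(\mu_0)$. Fix $s$ with $\theta^*(s)>0$, and let $V_t$ be the variance of $\theta(s)$ under $\mu_t$. If $s_{t+1}=s$ and $m_t(s)>0$, then $m_{t+1}(s)-m_t(s)=\eta_{t+1}V_t/m_t(s)$. If $m_t(s)=0$, then $V_t=0$. Thus

$$\underline\eta\,V_t\,\mathbf 1\{s_{t+1}=s\}\le|m_{t+1}(s)-m_t(s)|.$$

The time average of the right side tends to zero a.s. By the LLN, so does that of $\theta^*(s)V_t$, and hence so does that of $\int|\theta(s)-\theta^*(s)|\,d\mu_t$. Since

$$\|\theta-\theta^*\|=2\sum_s\big(\theta^*(s)-\theta(s)\big)^+, \tag{3.3}$$

dominated convergence gives $\frac1T\sum_{t<T}\int\|\theta-\theta^*\|\,d\mu_t\to0$ a.s. Every $\mu_t$ is carried by the closed set $\operatorname{supp}\mu_0$, so this set contains $\theta^*$. ■

*(b)* Each $m_t$ lies in the closed convex hull of $\operatorname{supp}\mu_0$. Therefore so does every point of $\Lambda(\mu_0)$.

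Conversely, let $\theta^*$ be in that hull and fix $\varepsilon>0$. Choose $\theta_1,\ldots,\theta_n$ in the support, with repetitions allowed, whose average is within $\varepsilon$ of $\theta^*$. Let $B_i$ be the $\varepsilon$-ball around $\theta_i$, and define

$$q_{i,t}=\frac{\int_{B_i}\theta\,d\mu_t}{\mu_t(B_i)},\qquad q_t=\frac1n\sum_iq_{i,t},\qquad G_t=\prod_i\mu_t(B_i)\in(0,1].$$

Then $H(\theta^*,q_t)\le2\varepsilon$. Suppress the subscript $t+1$ on the weights and the argument $s_{t+1}$. Let $\eta'=n\eta/(\gamma+n\eta)$ if this number is at most $\frac12$, and let $\eta'=0$ otherwise. On each path the first case applies at all large dates, and at those dates

$$\frac{G_{t+1}}{G_t}=\prod_i\Big(\gamma+\eta\frac{q_{i,t}}{m_t}\Big)\ge\gamma^n+n\gamma^{n-1}\eta\frac{q_t}{m_t}=\gamma^{n-1}(\gamma+n\eta)X_{t+1}\ge(1-n^2\eta^2)X_{t+1}.$$

The last step uses $\gamma^{n-1}\ge1-(n-1)\eta$. Because $G_T\le1$, $\eta_t\to0$ and $\sum\eta_t=\infty$, it follows that

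$$\sum_{t<T}\log X_{t+1}\le o\Big(\sum_{t<T}\eta_{t+1}\Big).$$

Apply (3.2) with $\underline\gamma=\frac12$, so that $K<2$, and note that $\eta'_t=(n+o(1))\eta_t$. The $\eta$-weighted average of $H(\theta^*,m_t)$ then has limit superior at most $128\varepsilon$ a.s. Conclude as in (a). ■

*(c)* The category argument follows Freedman [13]. Let $\Delta^\circ$ be the dense set of strictly positive distributions.

*Claim 1:* Let $\rho,\theta^*\in\Delta^\circ$. Suppose that $\mu_0$ has an atom at $\rho$ and puts its remaining mass on a finite set $\Theta_0$ of finitely supported distributions. Then $m_t\to\rho$ $P_{\theta^*}$-a.s.

Let $S_0$ be a finite set that carries all members of $\Theta_0$, and put $C=1/\min_{S_0}\rho$. Let $\omega_t=\mu_t(\Theta_0)/\mu_t(\rho)$. If $\omega_t$ reaches zero, it stays there. Otherwise let $q_t$ be the mean of $\mu_t$ conditional on $\Theta_0$. Then

$$\frac{\omega_{t+1}}{\omega_t}=\frac{\gamma_{t+1}m_t(s_{t+1})+\eta_{t+1}q_t(s_{t+1})}{\gamma_{t+1}m_t(s_{t+1})+\eta_{t+1}\rho(s_{t+1})}\le\begin{cases}C&\text{if }s_{t+1}\in S_0,\\ \gamma_{t+1}&\text{if }s_{t+1}\notin S_0,\end{cases} \tag{3.4}$$

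because $q_t=0$ and $m_t\le\rho$ outside $S_0$. The second case occurs with positive limiting frequency, and $\log\gamma_t\to-\infty$. Hence $\omega_t\to0$, which proves the claim.

Let $\mathcal M^+$ be the set of priors for which $P^B$ gives positive probability to every finite history. It is a countable intersection of open sets, and it contains every prior with an atom in $\Delta^\circ$. It is therefore a dense $G_\delta$.

*Claim 2:* After any fixed finite history, $m_t$ is a continuous function of $\mu_0\in\mathcal M^+$.

Each factor in (3.1) is at least $\theta(s_{t+1})$, so all forecasts are strictly positive on $\mathcal M^+$. By (3.1), $m_t(s)$ is a polynomial in finitely many moments of $\mu_0$ and in the numbers $1/m_k(s_{k+1})$, $k<t$. It is continuous by induction. On $\Delta$, coordinatewise convergence implies convergence in norm.

For a nonempty open $U\subset\Delta$ and $N\ge1$, let $O(U,N)$ be the set of $(\mu_0,\theta^*)\in\mathcal M^+\times\Delta$ such that, for some $T\ge N$,

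$$P_{\theta^*}\Big(\#\{t<T:m_t\in U\}>(1-\tfrac1N)T\Big)>1-2^{-N}.$$

When this inequality holds, finitely many histories suffice to witness it. So $O(U,N)$ is open in $\mathcal M^+\times\Delta$ by Claim 2. It contains the pairs of Claim 1 with $\rho\in U\cap\Delta^\circ$. These pairs are dense, because the atom at $\rho$ can be arbitrarily small.

The intersection of the sets $O(U,N)$, over all $N$ and a countable base of sets $U$, is therefore residual. Every pair in it satisfies (2.5) a.s., by the Borel–Cantelli lemma. By the Kuratowski–Ulam theorem, a residual subset of a product of Polish spaces has residual sections at a residual set of first coordinates. Full-support priors also form a residual set, since $\{\mu_0:\mu_0(U)>0\}$ is open and dense for each $U$. Finally, (2.5) for a set $U$ at positive distance from $\theta^*$ contradicts (2.4). ■

**Proof of Theorem 2.2:** *(a)* Define

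$$W_T=\int_\Theta f_T(\theta)^{-1/(2K)}\exp\Big(\frac{A_T}{4K}-8D_T(\theta)\Big)\,d\mu_0 .$$

Fix a history $s_1^t$. By Fubini's theorem, for $\mu_t$-almost every $\theta$ the density $\ell_t(\cdot\mid\theta)$ vanishes a.e. on $\{m_t=0\}$. The same holds for $\mu_0$-almost every $\theta$, because $f_t>0$. Apply Lemma 3.1 under the integral, with $(p,q,m)=(\ell_t^*,\ell_t(\cdot\mid\theta),m_t)$. It shows that $(W_T)$ is a $P^*$-supermartingale with $W_0=1$. So, with probability at least $1-\delta$, $W_T\le1/\delta$ for all $T$.

On this event let $B=\{\theta:D_T(\theta)\le r\}$. We may assume that $\mu_0(B)>0$. Since $\int_Bf_T\,d\mu_0\le1$, Jensen's inequality gives $\int_Bf_T^{-1/(2K)}d\mu_0\ge\mu_0(B)^{1+1/(2K)}$. Hence

$$\frac{A_T}{4K}-8r+\Big(1+\frac1{2K}\Big)\log\mu_0(B)\le\log\frac1\delta .$$

This implies (2.6), because $4K+2\le6K$.

*(b)* Take $\underline\gamma\le\frac12$. Almost every path satisfies (2.6) for some $\delta>0$. If the path also satisfies the hypothesis, Fatou's lemma gives $\liminf_T\mu_0\{D_T\le\varepsilon T\}>0$. Setting $r=\varepsilon T$ yields $\limsup A_T/T\le32K\varepsilon$ for every $\varepsilon>0$. Now use (2.1).

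*(c)* Let $L=\log(1/\gamma)\ge4$ and $S=\{0,1\}$. Let the data be i.i.d. with $\theta^*(1)=1/L$. The prior gives probability $\frac12$ to each of $\theta_0$ and $\rho$, where $\theta_0(1)=0$ and $\rho(1)=\frac12$.

Inequality (3.4) holds with $S_0=\{0\}$ and $C=2$. Hence $\limsup\frac1T\log\omega_T\le\log2-1<0$, and $m_t\to\rho$ a.s. By (2.1),

$$A_T/T\to(1-\gamma)H(\theta^*,\rho)\ge(1-\gamma)/16,\qquad D_T(\theta_0)/T\le2(1-\gamma)/L .$$

Take $r=D_T(\theta_0)$. The other two terms in (2.6) are bounded in $T$, so the coefficient of $r$ must be at least $L/32$. ■

The remaining proofs use a second lemma. Its first conclusion in (ii) is a weighted version of a merging criterion of Lehrer and Smorodinsky [16].

**Lemma 3.2.** *Suppose that $\gamma_t\le\bar\gamma<1$. Let $\Pi$ be a law on paths with conditional densities $\pi_t$, and put $y_{t+1}=m_t(s_{t+1})/\pi_t(s_{t+1})$. The following hold $\Pi$-a.s.*

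*(i) $\sum_{t\le T}(\log^+y_t)^2=O(T)$.*

*(ii) If $\liminf_T\frac1T\sum_{t\le T}\eta_t\log y_t\ge0$, then $\sum_{t<T}\|m_t-\pi_t\|=o(T)$ and $\sum_{t\le T}|\log y_t|=o(T)$.*

**Proof.** We have $E[y_{t+1}\mid\mathcal S_t]\le1$, and each power of $\log^+y$ is bounded by a multiple of $y$. So the LLN applies to $\log^+y_t$ and to its square. This gives (i).

By Jensen's inequality,

$$E\big[y_{t+1}^{\eta_{t+1}/2}\mid\mathcal S_t\big]\le\big(1-\tfrac12H(\pi_t,m_t)\big)^{\eta_{t+1}}\le e^{-\eta_{t+1}H(\pi_t,m_t)/2}.$$

The associated product supermartingale is a.s. bounded. Hence

$$\sum_{t<T}\eta_{t+1}H(\pi_t,m_t)\le-\sum_{t\le T}\eta_t\log y_t+O(1).$$

With (2.1), this proves the first conclusion of (ii).

Next, $E[\log^+y_{t+1}\mid\mathcal S_t]\le\|m_t-\pi_t\|$, so $\sum_{t\le T}\log^+y_t=o(T)$ by the LLN. Finally,

$$\underline\eta\sum_{t\le T}\log^-y_t\le\sum_{t\le T}\log^+y_t-\sum_{t\le T}\eta_t\log y_t\le o(T).\qquad■$$

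**Proof of Theorem 2.3:** Let $\mathbb P$ be the joint law under which $\theta$ has distribution $\mu_0$ and the path has law $P_\theta$. Its marginal on paths is $P^B=\int P_\theta\,d\mu_0$, which has conditional densities $b_t$. Put

$$x_{t+1}=\frac{\ell_t(s_{t+1}\mid\theta)}{b_t(s_{t+1})},\qquad y_{t+1}=\frac{m_t(s_{t+1})}{b_t(s_{t+1})}.$$

Both are positive and finite $\mathbb P$-a.s. For $y_{t+1}$, positivity follows because $\mu_t$ dominates a positive multiple of the Bayesian posterior, by induction on (3.1).

Define

$$R_T=\frac{f_T(\theta)}{x_1\cdots x_T}=\prod_{t\le T}\Big(\frac{\gamma_t}{x_t}+\frac{\eta_t}{y_t}\Big).$$

In the expectation of $R_T$ the likelihoods $\ell_t$ cancel, and so

$$E_{\mathbb P}R_T\le E_{P^B}\int f_T\,d\mu_0=1 .$$

By the Borel–Cantelli lemma, $R_T\le T^2$ for all large $T$, a.s.

Fix $\delta>0$ and let $I=\{t:x_t>e^\delta\}$. Given $\theta$ and $\mathcal S_t$, the probability that $t+1\in I$ is at most $\|\ell_t(\cdot\mid\theta)-b_t\|/(1-e^{-\delta})$. Work from now on in the event that $(b_t)$ is correct on average. There the LLN shows that $I$ has density zero a.s. Lemma 3.2(i), with $\Pi=P^B$, and the Cauchy–Schwarz inequality then give

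$$\sum_{t\le T,\ t\in I}\log^+y_t=o(T).$$

Use concavity of the logarithm when $t\notin I$, and drop the term $\gamma_t/x_t$ when $t\in I$. This gives

$$\log\Big(\frac{\gamma_t}{x_t}+\frac{\eta_t}{y_t}\Big)+\eta_t\log y_t\ge\begin{cases}-\delta&\text{if }t\notin I,\\ \log\underline\eta-\log^+y_t&\text{if }t\in I.\end{cases}$$

Summing over $t\le T$, we obtain

$$\sum_{t\le T}\eta_t\log y_t\ge-\log R_T-\delta T-o(T)\ge-\delta T-o(T).$$

Let $\delta\to0$ along a sequence and apply Lemma 3.2(ii). On the event considered, $\mathbb P$-a.s.,

$$\sum_{t<T}\|m_t-b_t\|=o(T)\qquad\text{and}\qquad\sum_{t\le T}|\log y_t|=o(T). \tag{3.5}$$

The first relation and Fubini's theorem complete the proof. ■

**Proof of Theorem 2.4:** *(a)* We combine a subexponential bound on a likelihood ratio with an exponential test, as Schwartz [19] and Barron [4] do for Bayes' Rule. Take $\Pi=P^B$ for the almost-everywhere assertion, and $\Pi=P_{\theta^*}$ for the assertion about the Kullback–Leibler support. Define $y_t$ as in Lemma 3.2, and let $Y_T=y_1\cdots y_T$.

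*Claim 1:* For the parameters $\theta^*$ in question, $P_{\theta^*}$-a.s., forecasts are correct on average and $\log Y_T=o(T)$.

In the first case, $\theta(s)$ is $\mathbb P$-a.s. the limiting frequency of $s$. So $b_t(s)=E_{\mathbb P}[\theta(s)\mid\mathcal S_t]\to\theta(s)$ for every $s$. The Bayesian forecasts are thus eventually correct, and (3.5) gives the claim.

In the second case, let $B$ be the set of $\theta$ with $\sum_s\theta^*(s)\log(\theta^*(s)/\theta(s))<\varepsilon$, and define

$$h(s)=\int\log^+\frac{\theta^*(s)}{\theta(s)}\,d\mu_0(\theta\mid B).$$

We have $\sum_s\theta^*(s)\log^-(\theta^*(s)/\theta(s))\le\frac12\|\theta-\theta^*\|$. By Pinsker's inequality, $h$ therefore has mean at most $\varepsilon+\sqrt\varepsilon$ under $\theta^*$. Almost surely $f_t>0$ on $B$ and $m_t(s_{t+1})>0$ for all $t$. By concavity of the logarithm, for $\theta\in B$,

$$\log f_T(\theta)\ge-\sum_{t\le T}\eta_t\log y_t-\sum_{t\le T}\log^+\frac{\theta^*(s_t)}{\theta(s_t)} .$$

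By Jensen's inequality, the mean of the left side under $\mu_0(\cdot\mid B)$ is at most $-\log\mu_0(B)$. Hence

$$\sum_{t\le T}\eta_t\log y_t\ge\log\mu_0(B)-\sum_{t\le T}h(s_t).$$

Apply the strong law for i.i.d. variables, let $\varepsilon\to0$, and use Lemma 3.2(ii). This proves the claim.

Now fix $s\in S$ and define

$$Z_T(\theta)=\sum_{t<T}\big[\mathbf 1\{s_{t+1}=s\}-\gamma_{t+1}m_t(s)-\eta_{t+1}\theta(s)\big].$$

*Claim 2:* For each $c>0$, $\Pi$-a.s., $Y_T\,\mu_T\{\theta:|Z_T(\theta)|\ge cT\}\le e^{-c^2T/4}$ for all large $T$.

Let $Q_\theta$ be the law with conditional distributions $\gamma_{t+1}m_t+\eta_{t+1}\theta$. (That (2.2) is Bayes' Rule for these modified models is noted in [5, 18].) By (3.1), $f_T(\theta)\prod_{t<T}m_t(s_{t+1})\le Q_\theta(s_1^T)$. Under $Q_\theta$, the process $Z_T(\theta)$ is a martingale with increments bounded by 1. Azuma's inequality gives

$$E_\Pi\big[Y_T\,\mu_T\{|Z_T|\ge cT\}\big]\le\int Q_\theta\big(|Z_T(\theta)|\ge cT\big)\,d\mu_0\le2e^{-c^2T/2}.$$

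Markov's inequality and the Borel–Cantelli lemma prove the claim.

A $P^B$-null set is $P_{\theta^*}$-null for $\mu_0$-almost every $\theta^*$. So in both cases the claims show that, $P_{\theta^*}$-a.s., $\mu_T\{|Z_T|\ge cT\}\to0$ for all $s$ and all rational $c>0$. Claim 1 and the strong law give $Z_T(\theta^*)=o(T)$. Also,

$$|Z_T(\theta)-Z_T(\theta^*)|\ge\underline\eta\,T\,|\theta(s)-\theta^*(s)|.$$

Therefore $\int|\theta(s)-\theta^*(s)|\,d\mu_T\to0$ for every $s$. Conclude by (3.3) and dominated convergence. ■

*(b)* By (a) and the proof of its Claim 1, both $m_t$ and $b_t$ converge to $\theta$ $\mathbb P$-a.s. Hence $\|m_t-b_t\|\to0$ $P^B$-a.s., and so also $P^*$-a.s. The Blackwell–Dubins theorem [6] states that, under absolute continuity, the conditional laws of the future under $P^*$ and $P^B$ merge in total variation $P^*$-a.s. In particular, $\|b_t-\ell_t^*\|\to0$ $P^*$-a.s. ■

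*(c)* Take $S=\{1,2,\ldots\}$ and let $J=\{n\ge2:\theta^*(n)>0\}$. For $n\in J$, choose $T_n$ and $N_n\ge n$ such that the event

$$E_n=\{\text{the signals }s_1,\ldots,s_{T_n}\text{ include }n\text{ and are all at most }N_n\}$$

has $P_{\theta^*}$-probability at least $1-2^{-n}$. Put $c_n=\underline\gamma^{T_n}2^{-N_n-1}$.

Let $e_k\in\Delta$ put probability one on signal $k$. Let $\lambda_k$ be the uniform measure on the simplex of distributions carried by $\{1,\ldots,k\}$. Choose $w_k>0$ with sum $\frac12$, decreasing so fast that $\sum_{k\ge n}w_k\le c_n^{T_n+1}$ for all $n\in J$. The prior

$$\mu_0=\sum_k2^{-k-1}\delta_{e_k}+\sum_kw_k\lambda_k$$

has full support. By Theorem 2.1(a), forecasts are a.s. correct on average.

Since $\mu_t\ge\underline\gamma^t\mu_0$, we have $m_t(k)\ge\mu_t(e_k)\ge c_n$ for $t\le T_n$ and $k\le N_n$. On $E_n$ it follows from (3.1) that $f_t\le c_n^{-T_n}$ for $t\le T_n$.

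On $E_n$, take $t<T_n$ with $s_{t+1}=n$. Apart from $e_n$, only the components $\lambda_k$ with $k\ge n$ give positive probability to this signal. Their total mass at date $t$ is at most $c_n^{-T_n}c_n^{T_n+1}\le\mu_t(e_n)$. So $BU(\mu_t;n)$ gives $e_n$ probability at least $\frac12$, and $m_{t+1}(n)\ge\underline\eta/2$.

Almost surely, $E_n$ occurs for all large $n\in J$, and different values of $n$ give different dates. Since $\theta^*(n)\to0$, we conclude that $\limsup_t\|m_t-\theta^*\|\ge\underline\eta>0$ a.s. ■
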